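# What the Mean p-Value Path Selects: Sharp Rates for Threshold Selection in Multivariate Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular distribution of a regularly varying vector is estimated from the observations whose radius exceeds a threshold. Wan and Davis proposed to choose this threshold by testing radius and angle for independence on small subsamples and following the averaged $p$-values across thresholds. We determine the accuracy of the resulting estimator. Suppose that the angular bias at quantile level $q$ is $O(q^\rho)$ and that each subsample is a fraction $n_0/n$ of the exceedances. Stopping where the path first falls below a cut-off gives an oracle inequality and the rate $n_0^{-\rho/(2\rho+1)}$, for $n_0$ up to a small multiple of $n/\log\log n$. At that size the rate is the best possible for unknown $\rho$. Stopping at the last crossing, with the test applied to log radii as in the original implementation, has the exact worst-case rate $n_0^{-\rho/(2\rho+2)}$. Under a second-order condition, the rescaled path, threshold and error have explicit deterministic limits. The results extend to $\beta$-mixing data without block resampling.

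**Keywords:** adaptive estimation, angular distribution, distance covariance, multivariate regular variation, subsampling, threshold selection.

## 1. Introduction

Tail dependence in a heavy-tailed random vector $\mathbf X$ is commonly described in polar coordinates $(R,\Theta)=(\|\mathbf X\|,\mathbf X/\|\mathbf X\|)$. The vector is multivariate regularly varying when

(a) the tail of $R$ is regularly varying with index $-\alpha<0$;

(b) the law of $\Theta$ given $R>r$ has a weak limit $S$ as $r\to\infty$.

The usual estimator of $S$ is the empirical law $\hat S_k$ of the angles of the $k$ largest observations. To choose $k$, Wan and Davis (2019) use the fact that $R$ and $\Theta$ are nearly independent above a high threshold. At each candidate threshold they run distance covariance tests on many small subsamples and average the $p$-values, adapting an idea of Mallik et al. (2011). The threshold is placed where this *mean $p$-value path* drops away from $1/2$. Lafon et al. (2023) give a later application. The limit theorems of Wan and Davis concern the full-sample statistic at deterministic thresholds. They do not cover the path, the selected threshold or the resulting estimator.

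Data-driven thresholds are much better understood for the tail index. Rules in the spirit of Lepski (1990), which compare estimates across thresholds, were analysed by Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Carpentier and Kim showed that adaptation costs a factor $\log\log n$ in sample size. Drees et al. (2020) studied a popular minimum distance rule. In several dimensions, Clémençon et al. (2023) bound the error of the empirical angular measure at a given $k$. Bladt (2026) proves consistency of a Lepski-type choice for joint tail probabilities, at the rate belonging to the smallest candidate $k$. We know of no error bound for a threshold chosen by testing independence.

This paper asks how well $S$ is estimated at the threshold that the path selects. The answer is not evident, because the test does not measure the distance to $S$. Radius and angle can even become independent in the limit when no $S$ exists. We find that the answer depends on how the path is read. Wan and Davis use its *last* crossing of a cut-off and mention the *first* crossing in a footnote. The first crossing is adaptively minimax for a suitable subsample size. The last crossing loses a power of $n$ in the worst case, and we find the exact exponent. For both rules the accuracy is governed by the subsample size rather than the sample size.

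Section 2 defines the procedure, and Section 3 relates distance covariance to the angular bias. The rates are stated in Section 4. Section 5 identifies the limit of the path and shows how to recover the accuracy lost by subsampling. A discussion follows, and the proofs are in the appendices.

## 2. Regular variation and the selection procedure

Let $\mathbf X$ take values in $[0,\infty)^d\setminus\{\mathbf 0\}$, $d\ge2$, and let $\mathbb S$ be the compact set of possible angles. The distribution function $F$ of $R$ is fixed throughout, but the procedure does not use it. Before testing, the radius is transformed by
$$g(x)=(x^\gamma-1)/\gamma,$$
with $g=\log$ when $\gamma=0$. Wan and Davis take $\gamma=1$ in their theorems and $\gamma=0$ in their data examples. We always assume:

**(R)** $F$ is continuous and satisfies (a). Either $\gamma=0$, or $0<\gamma<\alpha$ and $r^\alpha(1-F(r))$ has a finite positive limit.

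Put $a=\gamma/\alpha\in[0,1)$. The variable $U=1-F(R)$ is uniform, and $R=Q(U)$ almost surely, where $Q(u)=F^{\leftarrow}(1-u)$. Let $S_u=\mathbb P(\Theta\in\cdot\mid U<u)$.

We measure error in the energy metric. There is a continuous map $\phi$ from $\mathbb S$ to a separable real Hilbert space $\mathbb H$ such that $\|\phi(\theta)-\phi(\theta')\|^2=|\theta-\theta'|$, the Euclidean distance, and
$$D(S,S')=\Big\|\int\phi\,dS-\int\phi\,dS'\Big\|$$
is a metric on probability measures (Lyons, 2013). By compactness it metrizes weak convergence. For $d=2$ and the $L_1$-norm, it is a multiple of the $L^2$ distance between angular distribution functions. Write
$$M(u)=\int\phi\,dS_u,\qquad M(0)=\int\phi\,dS,\qquad B(q)=\sup_{u\le q}D(S_u,S).$$

Fix $A>0$ and $0<\sigma\le\operatorname{diam}(\mathbb S)/4$. Let $\mathcal P$ be the class of regularly varying laws with radial distribution $F$ and
$$\iint|\theta-\theta'|\,S(d\theta)S(d\theta')\ge\sigma .$$
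This condition only keeps $S$ away from point masses, so asymptotic independence is allowed. For $\rho>0$, let $\mathcal P_\rho$ be the subclass on which $B(q)\le Aq^\rho$ for all $q\le1$.

The data $\mathbf X_1,\dots,\mathbf X_n$ come from a stationary sequence with almost surely distinct radii. Its $\beta$-mixing coefficients are bounded by a fixed sequence $\beta(l)$, and $l_n$ are positive integers with $n\beta(l_n)\to0$. For iid data we take $l_n=1$. Under geometric mixing one can take $l_n=O(\log n)$.

Order the radii as $R_{(1)}>\dots>R_{(n)}$, and let $\Theta_{(j)}$ and $U_{(j)}$ belong to the observation with radius $R_{(j)}$. Set
$$Y_{jk}=g\Big(\frac{R_{(j)}}{R_{(k+1)}}\Big),\qquad \hat P_k=\frac1k\sum_{j\le k}\delta_{(Y_{jk},\Theta_{(j)})},\qquad \hat S_k=\frac1k\sum_{j\le k}\delta_{\Theta_{(j)}},\qquad \hat M_k=\int\phi\,d\hat S_k .$$

The procedure uses a grid $\mathcal K=\{k_1<\dots<k_K\}$ and a subsampling fraction $\epsilon=n_0/n$. For each $k\in\mathcal K$ it does the following.

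1. Draw $b_k=\lceil\epsilon k\rceil$ independent points from $\hat P_k$ and compute their distance covariance.
2. Do the same for $L$ samples from the product of the marginals of $\hat P_k$. The $p$-value is the proportion of these $L$ statistics that are at least as large as the first.
3. Repeat both steps independently $m$ times and average the $p$-values to obtain $\overline{pv}_k$.

Fix a cut-off $\tau\in(0,1/2)$; Wan and Davis use $0.45$. Call $k$ *accepted* if $\overline{pv}_k\ge\tau$, and *rejected* otherwise. The first and last crossings are
$$\hat k_{\rm F}=\max\{k_i:\ k_1,\dots,k_i\text{ are all accepted}\},\qquad \hat k_{\rm L}=\max\{k_i:\ k_i\text{ is accepted}\},$$
with $\max\emptyset=k_1$. The original implementation also smooths the path by a piecewise constant fit. We let $m$ grow instead, and treat the smoothed rule in Theorem 4.4(2). The tuning parameters always satisfy:

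**(G)** $n_0\to\infty$, $\epsilon l_n\to0$, $m/\log n\to\infty$, $L\ge1$, and
$$\epsilon k_1\to\infty,\qquad \epsilon k_1=n_0^{o(1)},\qquad k_{i+1}\le2k_i,\qquad k_K/n\to q_+\in(0,1/2).$$

Both equidistant and geometric grids are allowed. *With high probability* means with probability tending to one, uniformly over the laws under consideration. Positive constants $c,C$ may change from line to line. They depend on $F,\gamma,\tau,\sigma,q_+$ and $\mathbb S$, and in statements about $\mathcal P_\rho$ also on $A$ and $\rho$.

## 3. Distance covariance and the angular bias

Let $P$ be the law of a pair $(Y,\Theta)\in[0,\infty)\times\mathbb S$ with $\mathbb EY<\infty$. Define an element of $\mathbb L=L^2([0,\infty);\mathbb H)$ by
$$\Gamma(P)(y)=\mathbb E\big[\mathbf 1_{\{Y>y\}}\big(\phi(\Theta)-\mathbb E\phi(\Theta)\big)\big],$$
and put $T(P)=\|\Gamma(P)\|^2$. The map $\psi(y)=\mathbf 1_{[0,y)}\in L^2[0,\infty)$ satisfies $\|\psi(y)-\psi(y')\|^2=|y-y'|$, and $\Gamma(P)$ is the cross-covariance of $\psi(Y)$ and $\phi(\Theta)$. With primes denoting independent copies, expanding the square gives
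$$4T(P)=\mathbb E|Y-Y'||\Theta-\Theta'|+\mathbb E|Y-Y'|\,\mathbb E|\Theta-\Theta'|-2\,\mathbb E|Y-Y'||\Theta-\Theta''|.$$
This is the statistic of Székely et al. (2007) used in the procedure. Its Hilbert space form is due to Lyons (2013) and Sejdinovic et al. (2013). It vanishes exactly when $P$ is a product measure. The factor $4$ does not affect $p$-values.

For the exceedances, the definition gives
$$T_k:=T(\hat P_k)=\sum_{j\le k}w_{jk}\,D(\hat S_j,\hat S_k)^2,\qquad w_{jk}=\Big(\frac jk\Big)^2(Y_{jk}-Y_{j+1,k}). \tag{3.1}$$
So the test compares $\hat S_k$ with the estimates at all higher thresholds. The indices $j$ of order $i$ receive a total weight of order $(i/k)^{2-a}$, whereas Lepski's method would weight them by the variance ratio $i/k$. This difference is the source of the two rates in Section 4.

Our first result describes what near-independence implies at the population level. Let $T(u)$ be the value of $T$ at the law of $(g(R/Q(u)),\Theta)$ given $U<u$.

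**Theorem 3.1.** *Let $\omega:(0,1]\to(0,1]$ be nondecreasing.*

1. *If $\int_0^1\omega(v)\,dv/v<\infty$ and $\sqrt{T(u)}\le\omega(u)$ for $u\le1/2$, then $\mathbf X$ is regularly varying and*
$$B(q)\le C\int_0^{2q}\omega(v)\,\frac{dv}v,\qquad q\le1/2.$$
*Conversely, every regularly varying $\mathbf X$ satisfies $\sqrt{T(q)}\le CB(q)$ for $q\le1/2$.*
2. *If the integral diverges, there is a vector with radial distribution $F$ and $\sqrt{T(u)}\le\omega(u)$ for $u\le1/2$ that is not regularly varying.*

The proof is in Appendix A. In particular, $B(q)=O(q^\rho)$ is equivalent to $T(q)=O(q^{2\rho})$, but $T(q)\to0$ does not imply (b).

## 4. Theoretical results

We begin with the first crossing.

**Theorem 4.1.** *There are constants $c_0,C>0$ such that, if*
$$n_0\,l_n\log\log n\le c_0\,n, \tag{4.1}$$
*then with high probability over $\mathcal P$,*
$$D(\hat S_{\hat k_{\rm F}},S)\le C\min_{k\in\mathcal K}\Big\{B(2k/n)+\frac1{\sqrt{\epsilon k}}\Big\}. \tag{4.2}$$
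*In particular, the estimator is consistent at every law in $\mathcal P$. For any $0<\rho_1<\rho_2$, with high probability over $\rho\in[\rho_1,\rho_2]$ and $\mathcal P_\rho$,*
$$D(\hat S_{\hat k_{\rm F}},S)\le C(A+2)\,n_0^{-\rho/(2\rho+1)}.$$

The proof is in Appendix B. The constant $c_0$ does not depend on $\rho$ or $A$. For iid data and $n_0=\lfloor c_0n/\log\log n\rfloor$, the rate is $(\log\log n/n)^{\rho/(2\rho+1)}$. No method can improve on it.

**Theorem 4.2.** *Let the data be iid and $0<\rho_1<\rho_2$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{\rho\in[\rho_1,\rho_2]}\ \sup_{P\in\mathcal P_\rho}\ \mathbb P\Big(D(\tilde S,S)>c\Big(\frac{\log\log n}n\Big)^{\rho/(2\rho+1)}\Big)\ge\frac34,$$
*where the infimum is over all estimators, randomized or not.*

The proof, in Appendix C, adapts the argument of Carpentier and Kim (2015) for the tail index.

**Example 4.3.** In the first simulation of Wan and Davis, $R$ and $\Theta$ are exactly independent above the upper $20\%$ quantile. Then $B(q)=0$ for $q\le0.2$, and (4.2) gives the rate $n_0^{-1/2}$.

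We now turn to the last crossing. Condition (4.1) is not needed here.

**Theorem 4.4.** *Let $\rho>0$ and $\rho_*=\rho/(2\rho+2-a)$.*

1. *With high probability over $\mathcal P_\rho$, we have $D(\hat S_{\hat k_{\rm L}},S)\le Cn_0^{-\rho_*}$.*
2. *There are laws $P_n\in\mathcal P_\rho$ under which, with probability tending to one,*
$$\hat k_{\rm L}=k_K\qquad\text{and}\qquad D(\hat S_{\hat k_{\rm L}},S)\ge c\,n_0^{-\rho_*}.$$
*On the grid $k_i=ik_1$, this remains true if the path is first replaced by its means over consecutive blocks, however the blocks are chosen from the data.*
3. *There is a single law in $\mathcal P_\rho$ and a subsequence of sample sizes along which $D(\hat S_{\hat k_{\rm L}},S)\ge n_0^{-\rho_*-o(1)}$ with probability tending to one.*

The proof is in Appendix D.

**Remark 4.5.** Since $a<1$ and $n_0\le n$, no tuning allowed by (G) makes the last crossing rate optimal. For log radii and $\rho=1$, its exponent is $1/4$, against $1/3$ for the first crossing. The gap closes only as $\gamma\uparrow\alpha$, where the transformed radius loses its mean. The block means in part 2 include the wild binary segmentation fit of the original implementation. The laws in parts 2 and 3 have monotone bias $u\mapsto D(S_u,S)$.

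## 5. The limiting path and the subsample size

We now fix a law in $\mathcal P$ that satisfies the second-order condition
$$M(u)-M(0)=u^\rho(\chi+o(1)),\qquad u\downarrow0, \tag{5.1}$$
for some $\rho>0$ and nonzero $\chi\in\mathbb H$. An example is $\mathbb P(\Theta\in\cdot\mid U=u)=(1-u^\rho)S+u^\rho S'$ with $S'\ne S$.

Let $G(y)=(1+\gamma y)^{-\alpha/\gamma}$, read as $e^{-\alpha y}$ when $\gamma=0$. Let $Y$ have survival function $G$ and be independent of $\Theta\sim S$. Take independent centered Gaussian elements $Z,Z'$ of $\mathbb L$ with the same covariance as
$$y\mapsto\big(\mathbf 1_{\{Y>y\}}-G(y)\big)\big(\phi(\Theta)-M(0)\big).$$
Finally, put
$$h(y)=G(y)\big(G(y)^\rho-1\big)\chi,\qquad \Psi(t)=\mathbb P\big(\|Z+th\|\le\|Z'\|\big),\qquad v_n=n_0^{-1/(2\rho+1)}.$$

**Theorem 5.1.** *Assume (5.1) and $k_{i+1}-k_i\le k_1$ for all $i$. The function $\Psi$ decreases continuously and strictly from $1/2$ to $0$ on $[0,\infty)$. For all $0<x_0<x_1$,*
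$$\max_{k\in\mathcal K:\ x_0\le k/(nv_n)\le x_1}\Big|\overline{pv}_k-\Psi\Big(\Big(\frac k{nv_n}\Big)^{\rho+1/2}\Big)\Big|\xrightarrow{p}0. \tag{5.2}$$
*With $x_\tau=\Psi^{-1}(\tau)^{2/(2\rho+1)}$,*
$$\frac{\hat k_{\rm L}}{nv_n}\xrightarrow{p}x_\tau,\qquad n_0^{\rho/(2\rho+1)}D(\hat S_{\hat k_{\rm L}},S)\xrightarrow{p}x_\tau^\rho\,\|\chi\|. \tag{5.3}$$
*Under (4.1), the same limits hold for $\hat k_{\rm F}$.*

The limits do not involve the serial dependence of the data. This confirms the claim of Wan and Davis that their scheme applies to weakly dependent observations.

The theorem also shows that the error at the selected threshold is asymptotically all bias. It exceeds $\hat k_{\rm L}^{-1/2}$ by a factor of order $\sqrt{n/n_0}$. A confidence ball of radius $O_p(\hat k_{\rm L}^{-1/2})$ around the estimate therefore has coverage tending to zero.

The loss in rate can be removed by running the procedure twice. We borrow the two-size extrapolation that Danielsson et al. (2001) used for the Hill estimator.

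**Corollary 5.2.** *Let the data be iid and satisfy (5.1), and let $n_0/\sqrt n\to\infty$. Let $\hat k$ and $\hat k'$ be the last crossings obtained with $n_0$ and with $n_0'=\lfloor n_0^2/n\rfloor$, each run satisfying the conditions of Theorem 5.1. Then $\tilde k=\min(n,\lceil\hat k^2/\hat k'\rceil)$ satisfies*
$$\tilde k/n^{2\rho/(2\rho+1)}\xrightarrow{p}x_\tau,\qquad D(\hat S_{\tilde k},S)=O_p\big(n^{-\rho/(2\rho+1)}\big).$$

Thus $n_0$ only slightly larger than $\sqrt n$ gives the full-sample rate, without knowledge of $\rho$. The statement concerns a fixed law, so it does not conflict with Theorem 4.2. Both results of this section are proved in Appendix E.

## 6. Discussion

Acceptance at one threshold says that the angular law changes little over nearby thresholds. It says much less about thresholds far above. Acceptance at all higher candidates lets the local statements be chained, and the chain is as informative as Lepski's comparisons. This gives the first crossing its uniform guarantee. The last crossing matches its rate under (5.1), but can be misled when the angular law changes again far out in the tail.

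Our results have some limits. The constant $c_0$ is not explicit, although any $n_0=o(n/(l_n\log\log n))$ eventually satisfies (4.1). Subsamples are drawn with replacement, and the upper bounds concern the unsmoothed path. We also do not treat rank standardization of the margins, which adds a separate error term.

## Appendix A. Proof of Theorem 3.1

For $0<v\le u\le1/2$, put $y_u(v)=g(Q(v)/Q(u))$. Since $g(xz)-g(x)=x^\gamma g(z)$,
$$y_u(v/2)-y_u(v)=\big(Q(v)/Q(u)\big)^\gamma\,g\big(Q(v/2)/Q(v)\big).$$
The function $Q$ is positive and strictly decreasing, and $Q(v/2)/Q(v)\to2^{1/\alpha}$ as $v\downarrow0$. The last factor is therefore bounded away from $0$ and $\infty$. By (R),
$$c(u/v)^a\le y_u(v/2)-y_u(v)\le C(u/v)^a. \tag{A.1}$$

Write $\bar F=1-F$. A change of variable in the definition of $T$ gives
$$T(u)=\int D(S_{\bar F(r)},S_u)^2\,w_u(dr),\qquad w_u(dr)=\Big(\frac{\bar F(r)}u\Big)^2\Big(\frac r{Q(u)}\Big)^\gamma\mathbf 1_{\{r>Q(u)\}}\frac{dr}r .$$
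By (A.1), the $w_u$-mass of the shell $(Q(2^{-j}u),Q(2^{-j-1}u)]$ is of exact order $2^{-j(2-a)}$, for $j\ge0$. The total mass thus lies in $[c,C]$, which gives $\sqrt{T(q)}\le CB(q)$.

*Proof of part 1.* If $u/2\le v\le u$, then $w_v\le4w_u$. The triangle inequality for $D$ and Minkowski's inequality in $L^2(w_v)$ give
$$D(S_u,S_v)\le C\big(\sqrt{T(u)}+\sqrt{T(v)}\big).$$
Halving repeatedly, we obtain for all $v<u$
$$D(S_u,S_v)\le C\sum_{j\ge0}\omega(2^{-j}u)\le C\int_0^{2u}\omega(x)\,\frac{dx}x .$$
So $(S_u)$ is Cauchy as $u\downarrow0$ in a compact metric space, and it converges. Letting $v\downarrow0$ gives the bound on $B$. ∎

All our examples use two angles $\theta_0,\theta_1$ at distance $\operatorname{diam}(\mathbb S)$. Put $\Delta=\|\phi(\theta_1)-\phi(\theta_0)\|$. For laws on $\{\theta_0,\theta_1\}$ we have $D(S,S')=\Delta\,|S\{\theta_1\}-S'\{\theta_1\}|$. The condition involving $\sigma$ holds whenever $S\{\theta_1\}\in[1/4,3/4]$.

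*Proof of part 2.* Let $I(u)=\int_u^1\omega(v)\,dv/v$. For $0<\delta\le1/4$, set
$$\mathbb P(\Theta=\theta_1\mid U=u)=\tfrac12+\delta\sin I(u)-\delta\,\omega(u)\cos I(u).$$
Integrating gives $S_u\{\theta_1\}=\frac12+\delta\sin I(u)$. This has no limit, because $I$ is continuous and $I(u)\to\infty$. For $v\le u$ we have $|I(v)-I(u)|\le\omega(u)\log(u/v)$. Summing over shells,
$$T(u)\le C\delta^2\omega(u)^2\sum_{j\ge0}(j+1)^22^{-j(2-a)},$$
which is at most $\omega(u)^2$ for small $\delta$. ∎

## Appendix B. Proof of Theorem 4.1

We use three lemmas, on the radii, the angles and the $p$-values. They are needed again in Appendices D and E. Throughout, $n$ is sufficiently large.

Fix $a<a'<s<1$ and put $p=s/a'>1$. Choose $\nu\in(1/2,1)$ with $p(2-2\nu)>1$. Write $l=l_n$ and $\kappa=\lceil l\log(k_1/l)\rceil$. By (G), $k_1/l\to\infty$, so $\kappa/l\to\infty$ and $\kappa/k_1\to0$. The first two lemmas use no other property of $k_1$.

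By Berbee's (1979) coupling lemma, observations $l$ time units apart can be replaced by iid variables with the same marginal law, each differing from the original with probability at most $\beta(l)$. Apply this to each residue class modulo $l$. Outside an event of probability $n\beta(l)\to0$, the sample equals a *coupled sample* made of $l$ iid subsequences, each of length at most $2n/l$.

**Lemma B.1.** *There are numbers $\eta_n\to0$ and events $\Omega_n$ of high probability on which the sample equals the coupled sample and*
$$|nU_{(i)}/i-1|\le\eta_n,\qquad \kappa\le i\le n. \tag{B.1}$$
*Moreover, on $\Omega_n$, for all integers $k_1\le k\le k_K$ and $4\kappa\le i\le k$,*
$$\frac1k\sum_{j\le k}Y_{jk}^p\le C,\qquad c\Big(\frac ik\Big)^{2-a}\le\sum_{i/4\le j<i}w_{jk}\le\sum_{j<i}w_{jk}\le C\Big(\frac ik\Big)^{2-a}. \tag{B.2}$$

*Proof.* For $z\in\{0,s\}$ and $u\le1$, let $f_u(v)=u^{-1}(u/v)^z\mathbf 1_{\{v\le u\}}$. Choose $r\in(1,2]$ with $rs<1$. Then $\mathbb Ef_u(U)=1/(1-z)$ and $\mathbb Ef_u(U)^r\le Cu^{1-r}$.

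For independent centered variables, $\mathbb E|\sum V_i|^r\le2\sum\mathbb E|V_i|^r$ (von Bahr and Esseen, 1965). We apply this within each subsequence of the coupled sample, and Minkowski's inequality across subsequences, to get
$$\mathbb E\Big|\frac1n\sum_if_u(U_i)-\frac1{1-z}\Big|^r\le C(nu/l)^{1-r}.$$
For fixed $\eta>0$, the sum of the right side over the points $u=(1+\eta)^{-j}\ge\kappa/(4n)$ tends to zero. Since $u^{1-z}f_u(v)$ is nondecreasing in $u$, it follows that
$$\sup_{\kappa/(2n)\le u\le1}\Big|\frac1n\sum_if_u(U_i)-\frac1{1-z}\Big|\xrightarrow{p}0 .$$
The case $z=0$ shows first that $U_{(\kappa)}>\kappa/(2n)$ with high probability. Taking $u=U_{(i)}$ then gives (B.1). The case $z=s$ gives, with high probability,
$$\sum_{j\le i}\big(U_{(i)}/U_{(j)}\big)^s\le Ci,\qquad \kappa\le i\le n. \tag{B.3}$$
Let $\Omega_n$ be the event that the coupling succeeds and (B.1) and (B.3) hold. On it, $U_{(k_K+1)}\le1/2$.

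Summing (A.1) over dyadic scales gives, for $j\le i\le k+1$,
$$Y_{jk}-Y_{ik}\le C\big(U_{(k+1)}/U_{(i)}\big)^a\big(U_{(i)}/U_{(j)}\big)^{a'}.$$
Taking $i=k+1$ and using (B.3) proves the moment bound. Summation by parts, (B.1) and (B.3) give
$$\sum_{j<i}w_{jk}\le\frac i{k^2}\sum_{j<i}(Y_{jk}-Y_{ik})\le C(i/k)^{2-a}.$$
Finally, $U_{(\lceil i/4\rceil)}\le U_{(i)}/2$, so (A.1) yields $Y_{\lceil i/4\rceil,k}-Y_{ik}\ge c(k/i)^a$. Multiplying by $(i/4k)^2$ proves the lower bound. ∎

Two consequences hold on $\Omega_n$. If $k_1\le k\le k'\le\min(4k,k_K)$, then $w_{jk'}\ge w_{jk}/16$ for $j\le k$, because $\gamma\ge0$. Also $\sum_jw_{jk}\ge c$. Minkowski's inequality and (3.1) therefore give
$$D(\hat S_k,\hat S_{k'})\le C\big(\sqrt{T_k}+\sqrt{T_{k'}}\big). \tag{B.4}$$
For $i$ and $k$ as in the lemma, (3.1) and (B.2) give
$$\min_{i/4\le j<i}D(\hat S_j,\hat S_k)^2\le C(k/i)^{2-a}\,T_k. \tag{B.5}$$

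Next, put $\xi_j=\hat M_j-M(U_{(j+1)})$. For real $k\ge k_1$, define
$$\zeta_k=\max_{j\le k_K}\|\xi_j\|\min(1,j/k)^\nu .$$
This is nonincreasing in $k$.

**Lemma B.2.** *For deterministic $k\ge k_1$, we have $\zeta_k=O_p(\sqrt{l/k})$, uniformly over $\mathcal P$. With high probability, $\zeta_k\le C\sqrt{l\log\log n/k}$ for all $k\in[k_1,n]$.*

*Proof.* We show that, for every integer $t\ge1$,
$$\|\zeta_k\mathbf 1_{\Omega_n}\|_{L^{2t}}\le C\sqrt{tl/k}. \tag{B.6}$$
The first claim is the case $t=1$. For the second, take $t=\lceil\log\log n\rceil$. By Markov's inequality, $\zeta_k\mathbf 1_{\Omega_n}$ exceeds $e$ times the bound with probability at most $(\log n)^{-2}$. A union bound over $k=2^rk_1\le n$ and monotonicity then give the claim.

For the coupled sample, let
$$W(u)=\sum_i\big(\phi(\Theta_i)-M(u)\big)\mathbf 1_{\{U_i<u\}}.$$
The summands are centered, and $j\xi_j=W(U_{(j+1)})$ on $\Omega_n$.

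Consider the contribution of one iid subsequence to $\sup_{u\le v}\|W(u)\|$, where $v\le1$. Inserting independent random signs $\varepsilon_i$ costs a factor $2$ in $L^{2t}$. Label the $N$ points with $U_i<v$ in increasing order of $U_i$. The symmetrized supremum is at most
$$\max_{j\le N}\Big\|\sum_{i\le j}\varepsilon_i\phi(\Theta_i)\Big\|+C\max_{j\le N}\Big|\sum_{i\le j}\varepsilon_i\Big|.$$
In a Hilbert space, $\|\sum\varepsilon_ix_i\|_{L^{2t}}\le C(t\sum\|x_i\|^2)^{1/2}$ (Ledoux and Talagrand, 1991, Chapter 4). With Doob's inequality, this bounds the conditional $L^{2t}$ norm of the display by $C\sqrt{tN}$. The binomial variable $N$ satisfies $\mathbb EN^t\le(\mathbb EN+t)^t$. Adding the $l$ subsequences,
$$\Big\|\sup_{u\le v}\|W(u)\|\Big\|_{L^{2t}}\le Cl\sqrt{t(nv/l+t)}.$$

On $\Omega_n$ we have $U_{(j+1)}\le2j/n$ for $j\ge\kappa$, and $\|\xi_j\|\le C$ for every $j$. Hence, for $i\ge\kappa$,
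$$\Big\|\mathbf 1_{\Omega_n}\max_{i\le j<2i,\ j\le k_K}\|\xi_j\|\Big\|_{L^{2t}}\le C\min\Big(1,\sqrt{\frac{tl}i}+\frac{tl}i\Big)\le C\sqrt{\frac{tl}i}.$$
Multiply by $\min(1,2i/k)^\nu$ and sum over $i=2^r\kappa$. Since $\nu>1/2$, the sum is at most $C\sqrt{tl/k}$. The indices $j<\kappa$ contribute at most
$$C(\kappa/k)^\nu\le C\big((l/k)\log(k/l)\big)^\nu\le C\sqrt{l/k}.$$
This proves (B.6). ∎

Since $\epsilon l\to0$, the lemma implies
$$\zeta_k=o_p\big((\epsilon k)^{-1/2}\big)\qquad\text{for deterministic }k\ge k_1. \tag{B.7}$$

Let $G_k(y)=\hat P_k(Y>y)$. On $\Omega_n$, (B.2) gives $G_k(y)\le\min(1,Cy^{-p})$. Define $\Sigma_k\in\mathbb L$ by
$$\Sigma_k(y)=G_k(y)\big(M(U_{(j+1)})-M(U_{(k+1)})\big),\qquad j=kG_k(y).$$
Where $j\ge1$, the difference $\Gamma(\hat P_k)(y)-\Sigma_k(y)$ equals $G_k(y)(\xi_j-\xi_k)$, and elsewhere it is zero. Its norm is at most $2\zeta_kG_k(y)^{1-\nu}$. Since $p(2-2\nu)>1$,
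$$\|\Gamma(\hat P_k)-\Sigma_k\|\le C\zeta_k. \tag{B.8}$$
Write $e_k=D(\hat S_k,S)$. On $\Omega_n$, for all integers $k_1\le k\le k_K$, we conclude that
$$e_k\le B(2k/n)+\zeta_k,\qquad \sqrt{T_k}\le C\big(B(2k/n)+\zeta_k\big). \tag{B.9}$$

It remains to relate $T_k$ to $\overline{pv}_k$. Let $P^{(b)}$ be the empirical law of $b$ independent draws from $P$. Let $\tilde P^{(b)}$ be that of $b$ further independent draws from the product of the marginals of $P$. Put
$$\pi(P,b)=\mathbb P\big(T(\tilde P^{(b)})\ge T(P^{(b)})\big).$$
For constants $C_1,c_1>0$, let $\mathcal Q$ be the class of laws with $\mathbb EY^p\le C_1$, $\mathbb E|Y-Y'|\ge c_1$ and $\mathbb E|\Theta-\Theta'|\ge c_1$. Write $\bar\psi=\psi(Y)-\mathbb E\psi(Y)$, $\bar\phi=\phi(\Theta)-\mathbb E\phi(\Theta)$ and $V=\bar\psi\otimes\bar\phi\in\mathbb L$.

**Lemma B.3.**

1. *If $\mathbb EY^p\le C_1$, then $\pi(P,b)\le C/\sqrt{bT(P)}$.*
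2. *Let $P_j\in\mathcal Q$ converge weakly to $P$, let $b_j\to\infty$, and suppose $\sqrt{b_j}\,\Gamma(P_j)\to f$ in $\mathbb L$. Then $P$ is a product measure and $\pi(P_j,b_j)\to\mathbb P(\|Z+f\|\le\|Z'\|)$. Here $Z,Z'$ are independent centered Gaussian elements with the covariance of $V$ under $P$.*
3. *For each $\tau'<1/2$ there are $\lambda,b_0>0$ such that $\pi(P,b)\ge\tau'$ whenever $P\in\mathcal Q$, $b\ge b_0$ and $bT(P)\le\lambda$.*

*Proof.* We have $\mathbb EV=\Gamma(P)$ and
$$\Gamma(P^{(b)})=\frac1b\sum_iV_i-\Big(\frac1b\sum_i\bar\psi_i\Big)\otimes\Big(\frac1b\sum_i\bar\phi_i\Big).$$
Since $\mathbb E\|\bar\psi\|^2\le\mathbb EY$ and $\bar\phi$ is bounded, the last term has expected norm at most $C/b$. Hence $\mathbb E\|\Gamma(P^{(b)})-\Gamma(P)\|\le C/\sqrt b$, and likewise $\mathbb E\|\Gamma(\tilde P^{(b)})\|\le C/\sqrt b$. The event defining $\pi$ forces
$$\|\Gamma(P)\|\le\|\Gamma(P^{(b)})-\Gamma(P)\|+\|\Gamma(\tilde P^{(b)})\|.$$
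Markov's inequality proves part 1.

For part 2, realize the weak convergence as almost sure convergence $(Y^j,\Theta^j)\to(Y,\Theta)$. Uniform integrability gives $\mathbb E\|\psi(Y^j)-\psi(Y)\|^2=\mathbb E|Y^j-Y|\to0$. Since $\phi$ is bounded and continuous, $\mathbb E\|V^j-V\|^2\to0$. Thus $\Gamma(P)=\lim\Gamma(P_j)=0$, and $P$ is a product measure.

Take iid copies of the pair $(V^j,V)$. The sums $b_j^{-1/2}\sum_i(V_i^j-\mathbb EV^j)$ and $b_j^{-1/2}\sum_iV_i$ differ by $o(1)$ in $L^2$. The central limit theorem for iid square-integrable Hilbert space variables gives
$$\sqrt{b_j}\,\Gamma(P_j^{(b_j)})\xrightarrow{d}Z+f.$$
The same argument for the products of the marginals gives the independent limit $Z'$. Both marginals of $P$ are nondegenerate, so $Z'$ is not identically zero and $\|Z'\|$ has a continuous law. Part 2 follows.

If part 3 failed, there would be $P_j\in\mathcal Q$ and $b_j\to\infty$ with $b_jT(P_j)\to0$ and $\pi(P_j,b_j)<\tau'$. The class $\mathcal Q$ is tight. Along a subsequence, part 2 with $f=0$ gives $\pi(P_j,b_j)\to1/2$, a contradiction. ∎

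*Proof of Theorem 4.1.* Given the data, $\overline{pv}_k$ is an average of $m$ independent $[0,1]$-valued variables with mean $\pi(\hat P_k,b_k)$. By Hoeffding's inequality, for each $\eta>0$,
$$\mathbb P\Big(\max_{k\in\mathcal K}|\overline{pv}_k-\pi(\hat P_k,b_k)|>\eta\Big)\le2ne^{-2m\eta^2}\to0. \tag{B.10}$$

We check when $\hat P_k\in\mathcal Q$ on $\Omega_n$. The moment condition is in (B.2). Under $\hat P_k$,
$$\mathbb E|Y-Y'|=2\int G_k(1-G_k)\ge\sum_{j<\lfloor k/2\rfloor}w_{jk}\ge c.$$
The functional $S\mapsto\iint|\theta-\theta'|\,dS\,dS$ is uniformly $D$-continuous, by compactness. So there is $\delta_0>0$ such that $\hat P_k\in\mathcal Q$ whenever $e_k\le\delta_0$, for suitable fixed $C_1,c_1$.

Fix $\tau'\in[\tau,1/2)$. By Lemma B.3 and (B.10), there is $\lambda>0$ such that, with high probability, for all $k\in\mathcal K$,
$$k\text{ accepted}\ \Longrightarrow\ T_k\le C/(\epsilon k), \tag{B.11}$$
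$$\epsilon kT_k\le\lambda\ \text{ and }\ e_k\le\delta_0\ \Longrightarrow\ \overline{pv}_k\ge\tau'. \tag{B.12}$$
Take $\tau'=\tau$. By (B.9) and $\epsilon k_1\to\infty$, there is $c_*>0$ such that, with high probability, for all $k\in\mathcal K$,
$$\max\{B(2k/n),\zeta_k\}\le c_*(\epsilon k)^{-1/2}\ \Longrightarrow\ k\text{ accepted}. \tag{B.13}$$

Choose $c_0$ so that (4.1) and Lemma B.2 give $\zeta_k\le c_*(\epsilon k)^{-1/2}$ for all $k\in\mathcal K$, with high probability. Work on the intersection of these events. Write $\hat k=\hat k_{\rm F}$ and fix $k\in\mathcal K$. If $k=\hat k$, the required bound is (B.9).

Suppose $k<\hat k$. All grid points up to $\hat k$ are accepted. Choose grid points $k=j_0<\dots<j_J=\hat k$ whose successive ratios are at most $4$ and, except possibly for the last, at least $2$. By (B.4) and (B.11),
$$D(\hat S_k,\hat S_{\hat k})\le C\sum_{r\le J}(\epsilon j_r)^{-1/2}\le C(\epsilon k)^{-1/2}.$$
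With (B.9), this gives $e_{\hat k}\le B(2k/n)+C(\epsilon k)^{-1/2}$.

Suppose $k>\hat k$. There is a rejected grid point $k'\in[\hat k,\min(k,2\hat k)]$: it is $k_1$ if $k_1$ is rejected, and the successor of $\hat k$ otherwise. By (B.13), $B(2k'/n)>c_*(\epsilon k')^{-1/2}$. Therefore
$$e_{\hat k}\le B(2\hat k/n)+c_*(\epsilon\hat k)^{-1/2}\le(1+\sqrt2)B(2k'/n)\le3B(2k/n).$$
This proves (4.2).

Taking $k=k_1$ gives consistency. For the rate, (G) provides a grid point $k\in[nv_n/4,nv_n/2]$, where $v_n=n_0^{-1/(2\rho+1)}$. There $B(2k/n)\le Av_n^\rho$ and $(\epsilon k)^{-1/2}\le2v_n^\rho$. ∎

## Appendix C. Proof of Theorem 4.2

Let $\Lambda=\log\log n$ and $c_2=\min(1/4,A/\Delta)$. Consider the integers $j$ for which $4^{-j}=(\Lambda/n)^{1/(2\rho(j)+1)}$ with $\rho(j)\in[\rho_1,\rho_2]$. Their number $J$ is of order $\log n$. Put
$$\delta_j=c_2\,4^{-j\rho(j)}=c_2\,2^j\sqrt{\Lambda/n}=c_2(\Lambda/n)^{\rho(j)/(2\rho(j)+1)}.$$
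Define $P_j$ by $\mathbb P(\Theta=\theta_1\mid U=u)=\frac12+\delta_j\mathbf 1_{\{u<4^{-j}\}}$, and define $P_0$ by the constant $\frac12$. Under $P_j$, the bias $B(q)$ vanishes for $q\le4^{-j}$ and never exceeds $\Delta\delta_j$. Hence $P_j\in\mathcal P_{\rho(j)}$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(P_j^{\otimes n},P_0^{\otimes n})\le4n\,4^{-j}\delta_j^2\le\Lambda/4.$$
Since $\delta_{j+1}=2\delta_j$, the closed $D$-balls of radius $\Delta\delta_j/4$ around the angular distributions of the $P_j$ are disjoint. By Fano's inequality, the average over $j$ of the $P_j$-probability that $\tilde S$ lies in the $j$th ball is at most
$$\frac{\Lambda/4+\log2}{\log J}\to\frac14 .$$
The theorem follows with $c=c_2\Delta/4$. ∎

## Appendix D. Proof of Theorem 4.4

Put $v=n_0^{-1/(2\rho+2-a)}$, so that $v^\rho=n_0^{-\rho_*}$. Since $a<1$, we have $v/v_n\to\infty$. By (G), $nv_n/k_1\to\infty$.

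*Proof of part 1.* Take a grid point $k^\circ\in[xnv_n/2,xnv_n]$, with the constant $x>0$ so small that $B(2k^\circ/n)\le c_*(\epsilon k^\circ)^{-1/2}$ on $\mathcal P_\rho$. By (B.7) and (B.13), with high probability $k^\circ$ is accepted and $\zeta_{k^\circ}\le v^\rho$. Then $\hat k=\hat k_{\rm L}$ is accepted and $\hat k\ge k^\circ$.

Let $i=\lceil nv\rceil$, so that $i/4\ge k^\circ$. By (B.9), $e_j\le Cv^\rho$ for all integers $j\in[k^\circ,i]$. This settles the case $\hat k\le i$. Otherwise, (B.5) and (B.11) give some $j\in[i/4,i)$ with
$$D(\hat S_j,\hat S_{\hat k})^2\le C\,\frac{\hat k^{1-a}}{\epsilon\,i^{2-a}}\le\frac C{n_0v^{2-a}}=Cv^{2\rho}.$$
The triangle inequality completes the proof. ∎

*Proof of part 2.* Let
$$f(x)=\mathbf 1_{\{x<1\}}-\mathbf 1_{\{1\le x<2\}},\qquad \bar f(x)=\frac1x\int_0^xf=\min\big(1,(2/x-1)_+\big).$$
Let $\delta=c_3v^\rho$ with $0<c_3\le A/\Delta$, and define $P_n$ by
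$$\mathbb P(\Theta=\theta_1\mid U=u)=\tfrac12+\delta f(u/v).$$
Then $S_u\{\theta_1\}=\frac12+\delta\bar f(u/v)$. The bias vanishes for $u\le v$, increases on $[v,2v]$, and equals $\Delta\delta$ for $u\ge2v$. Hence $P_n\in\mathcal P_\rho$.

Fix $\tau'\in(\tau,1/2)$ and $\eta>0$ with $(1-\eta)\tau'>\tau$. Work on $\Omega_n$ and consider $k\ge\eta k_K$. Then $U_{(k+1)}\ge2v$, so $\Sigma_k(y)$ vanishes unless $U_{(j+1)}<2v$. By (B.1), this requires $j<\lceil3nv\rceil$. The upper bound in (B.2) gives
$$\epsilon k\|\Sigma_k\|^2\le C_\eta\,n_0\delta^2v^{2-a}=C_\eta c_3^2.$$
By (B.7) and monotonicity, $\epsilon k\zeta_k^2\le n_0\zeta_{\eta k_K}^2=o_p(1)$. Also $e_k\le\Delta\delta+\zeta_{\eta k_K}=o_p(1)$. For small enough $c_3$, (B.8) and (B.12) show that, with high probability,
$$\overline{pv}_k\ge\tau'\qquad\text{for all grid points }k\ge\eta k_K.$$
Thus $\hat k_{\rm L}=k_K$. Since $\zeta_{k_K}=o_p(n_0^{-1/2})=o_p(\delta)$, we have $e_{k_K}\ge\Delta\delta-\zeta_{k_K}\ge\Delta\delta/2$ with high probability.

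On the grid $k_i=ik_1$, at least a fraction $1-\eta$ of any block of consecutive points ending at $k_K$ satisfies $k\ge\eta k_K$. The mean of the path over that block exceeds $\tau$. So the smoothed rule also selects $k_K$. ∎

*Proof of part 3.* Fix a small $u_0>0$. Choose sample sizes $n(1)<n(2)<\cdots$ at which the values $u_r$ of $v$ satisfy $u_r\le u_{r-1}^{r+3}$. Put $\delta_r=u_{r-1}u_r^\rho$, so that $\delta_r=u_r^{\rho+o(1)}$. Define a single law by
$$\mathbb P(\Theta=\theta_1\mid U=u)=\tfrac12+\sum_{r\ge1}\delta_rf(u/u_r).$$
Then
$$D(S_u,S)=\Delta\sum_r\delta_r\big(1-\bar f(u/u_r)\big)\le\Delta u^\rho\sum_ru_{r-1}.$$
So the law lies in $\mathcal P_\rho$ for small $u_0$. Its bias is nondecreasing, and is at least $\Delta\delta_r$ for $u\ge2u_r$. Moreover, $M$ is constant on $[2u_r,u_{r-1}]$ and varies by at most $C\delta_r$ on $(0,u_{r-1}]$.

At $n=n(r)$, take a grid point $k\in[nu_{r-1}/4,nu_{r-1}/2]$. As in part 2, on $\Omega_n$,
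$$\epsilon k\|\Sigma_k\|^2\le Cn_0u_{r-1}\delta_r^2(u_r/u_{r-1})^{2-a}=Cu_{r-1}^{1+a}\to0.$$
By (B.7)–(B.9) and (B.12), $k$ is accepted with probability tending to one. Then $\hat k_{\rm L}\ge k$ and $e_{\hat k_{\rm L}}\ge\Delta\delta_r-\zeta_k$. Finally,
$$\epsilon k\delta_r^2\ge\tfrac14u_{r-1}^3u_r^{-(2-a)}\to\infty,$$
so $\zeta_k=o_p(\delta_r)$ by (B.7). ∎

## Appendix E. Proofs of Theorem 5.1 and Corollary 5.2

Constants may now depend on the fixed law. By (5.1), $B(q)\le Cq^\rho$.

*Proof of Theorem 5.1.* We first study $\Psi$. In an orthonormal basis that diagonalizes the covariance of $Z$,
$$\|Z+th\|^2=\sum_i(s_iN_i+th_i)^2,$$
with independent standard normal $N_i$ and $s_i\ge0$. Every quantile of the $i$th term is nondecreasing in $t\ge0$, and strictly increasing if $h_i\ne0$. Since $h\ne0$, coupling the terms by their quantiles makes the sum almost surely strictly larger at a larger $t$.

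The survival function of $\|Z'\|$ is continuous. It is strictly decreasing on $[0,\infty)$, because the support of $Z'$ is a nonzero linear subspace. Hence $\Psi$ is continuous and strictly decreasing, with $\Psi(0)=1/2$ and $\Psi(t)\to0$ as $t\to\infty$.

Next we prove (5.2). By (B.7), $\zeta_{x_0nv_n}=o_p(v_n^\rho)$. We may therefore shrink $\Omega_n$ so that $\zeta_{x_0nv_n}/v_n^\rho\to0$ uniformly on it. Take any sequence of samples in $\Omega_n$ and any integers $k$ with $k/(nv_n)\to x\in[x_0,x_1]$ and $k\ge x_0nv_n$.

By (B.1) and regular variation of $Q$, we have $Y_{\lceil wk\rceil,k}\to g(w^{-1/\alpha})$ for each $w\in(0,1)$. Hence $G_k\to G$ pointwise. Also $b_k(k/n)^{2\rho}\to x^{2\rho+1}$. By (5.1) and (B.1),
$$\sqrt{b_k}\,\Sigma_k(y)\to x^{\rho+1/2}h(y)\qquad\text{for each }y.$$
The left side is bounded in norm by $C\min(1,y^{-p})$. Dominated convergence and (B.8) give $\sqrt{b_k}\,\Gamma(\hat P_k)\to x^{\rho+1/2}h$ in $\mathbb L$.

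Moreover, $e_k\to0$, so $\hat P_k\in\mathcal Q$ eventually. Every subsequential weak limit of $\hat P_k$ has radial survival function $G$ and angular law $S$. Lemma B.3(2) now gives
$$\pi(\hat P_k,b_k)\to\Psi(x^{\rho+1/2}).$$
The sequences were arbitrary, so the convergence is uniform. With (B.10), this proves (5.2).

We now show that large $k$ are rejected. Fix a small $\eta>0$ and let $k\ge nv_n$. Apply (B.5) with $i=\lceil\eta k\rceil$ and with $i=\lceil\eta^2k\rceil$. This gives $j\in[\eta k/4,\eta k]$ and $j'\in[\eta^2k/4,\eta^2k]$ with
$$D(\hat S_j,\hat S_{j'})\le C_\eta\sqrt{T_k}.$$
For $\eta$ small enough, (5.1) and (B.1) give
$$\|M(U_{(j+1)})-M(U_{(j'+1)})\|\ge\|\chi\|\Big(\frac kn\Big)^\rho\Big[\frac12\Big(\frac\eta8\Big)^\rho-2(2\eta^2)^\rho\Big]\ge c_\eta\Big(\frac kn\Big)^\rho .$$
Uniformly in these $k$, we have $\|\xi_j\|+\|\xi_{j'}\|\le C_\eta\zeta_{nv_n}=o_p(v_n^\rho)$. Thus, with probability tending to one,
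$$\epsilon kT_k\ge c\,\big(k/(nv_n)\big)^{2\rho+1}\qquad\text{for all grid points }k\ge nv_n .$$
By (B.11), all grid points $k\ge x_1nv_n$ are rejected once $x_1$ is large enough.

The mesh of the grid is at most $k_1=o(nv_n)$. So (5.2) and the strict monotonicity of $\Psi$ give $\hat k_{\rm L}/(nv_n)\xrightarrow{p}x_\tau$. Under (4.1), Lemma B.2 and (B.13) show that all grid points $k\le x_0nv_n$ are accepted with high probability when $x_0$ is small. Hence $\hat k_{\rm F}$ has the same limit.

For either rule, $\|\xi_{\hat k}\|\le\zeta_{x_\tau nv_n/2}=o_p(v_n^\rho)$ with probability tending to one. By (5.1) and (B.1),
$$v_n^{-\rho}\big(\hat M_{\hat k}-M(0)\big)\xrightarrow{p}x_\tau^\rho\chi,$$
which proves (5.3). ∎

*Proof of Corollary 5.2.* The constant $x_\tau$ is the same in both runs. By (5.3),
$$\frac{\hat k^2}{\hat k'}=(x_\tau+o_p(1))\,n\Big(\frac{n_0'}{n_0^2}\Big)^{1/(2\rho+1)}=(x_\tau+o_p(1))\,n^{2\rho/(2\rho+1)}.$$
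Put $k^\circ=\lfloor x_\tau n^{2\rho/(2\rho+1)}/2\rfloor$, and apply Lemmas B.1 and B.2 with $k^\circ$ in place of $k_1$. With probability tending to one, $k^\circ\le\tilde k\le4k^\circ$. Then (B.9) gives
$$e_{\tilde k}\le B(8k^\circ/n)+\zeta_{k^\circ}=O_p\big(n^{-\rho/(2\rho+1)}\big).$$
∎
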